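# Combinatorial Gaussian Process Bandits with Selectively Triggered Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial Gaussian process (GP) bandits with probabilistically triggered arms, a known random rule looks at the outcome vector and decides which base arms are revealed. Existing regret bounds rely on this choice causing no selection bias. We ask what an arbitrary rule can cost. Suppose that every arm an action can trigger is triggered with probability at least $p$, whatever the outcomes. We show that the usual rate $\sqrt{T/p}$ becomes $\sqrt{T/p^{\kappa}}$, where $\kappa$ is the largest value of $\|v\|_2^2/\|v\|_\infty^2$ over the support of the prior, restricted to a triggering set. This exponent is optimal for every kernel. For any nonsingular kernel on $m$ arms, even the Bayesian regret can remain linear for $p^{-m+o(1)}$ rounds, and no longer. If only the unconditional minimum triggering probability $p^*$ is controlled, we find a threshold at $1-p^*\asymp m^{-1/2}$. Below it, $\tilde O(\sqrt T)$ regret is always achievable. Above it, every policy can be forced to incur linear regret.

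## 1 INTRODUCTION

In a combinatorial multi-armed bandit with probabilistically triggered arms, the learner plays a super arm and observes the outcomes of a random set of base arms (Chen et al., 2016). For Lipschitz rewards, the regret scales as $\sqrt{T/p^*}$, where $p^*$ is the smallest nonzero triggering probability, and this cannot be improved in general (Wang and Chen, 2017). Demirel and Tekin (2021) obtain this rate with their ComGP-UCB algorithm when the noise is Gaussian and the means are drawn from a GP.

Their model lets the triggering rule depend on the whole outcome vector. Their analysis uses the GP regression formulas as the posterior, which presumes that the selection can be ignored. This is correct for cascades, where each triggering decision uses only outcomes already revealed. It fails when, for example, a user tends to rate only the item she liked best. Wang and Chen (2017) explicitly assume that triggered outcomes are unbiased. However, the learner knows both the rule and the noise law, so it can write down the correct likelihood. *Is that enough to recover the rate $\sqrt{T/p^*}$, and if not, what is the right rate?* Table 1 gives our answer.

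**Table 1: Dependence of the Regret on $T$ and the Triggering Probabilities**

| Publ. | Triggering rule | Regret, up to logarithms |
|---|---|---|
| Wang and Chen (2017) | unbiased | $\sqrt{T/p^*}$, tight |
| Demirel and Tekin (2021) | ignorable | $\sqrt{T/p^*}$ |
| Theorems 1 and 2 | arbitrary, conditional probabilities $\ge p$ | $\sqrt{T/p^\kappa}$, tight exponent |
| Theorem 3(a) | arbitrary, $p^*\ge1-c/\sqrt m$ | $\sqrt T$ |
| Theorem 3(b) | arbitrary, $p^*\ge1-C/\sqrt m$ | $T$ in the worst case |

The closest work concerns data missing not at random. Mahrooghi et al. (2024) treat bandits with such outcomes using an observed mediator. Bhattacharyya et al. (2025) estimate Gaussians under known self-censoring and linear threshold rules, and Kalavasis et al. (2026) characterize identifiability under convex coarsening.

For an *unknown* rule, Ma et al. (2024) show that Gaussian tails still identify the mean. Our Lemma 1 builds on that idea. Caramanis et al. (2026) prove sample lower bounds exponential in the dimension. Liu et al. (2021) show that an adversary affecting an $\eta$ fraction of each coordinate forces error of order $\eta\sqrt m$, which anticipates the scale in Theorem 3. These lower bounds are free to pair each candidate mean with its own rule. In our problem a single rule is announced before the mean is drawn, so they do not apply.

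Section 2 states the model and Section 3 the algorithm. Section 4 proves the regret bounds, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the supplementary material at the end.

## 2 PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard Gaussian density in any dimension, and $x_{-i}$ for $x$ with coordinate $i$ removed.

### 2.1 Base Arm Outcomes

There are $m$ base arms. Evaluating a centered GP at their contexts gives the mean vector $\mu\sim N(0,K)$. The support of this prior is $V:=\operatorname{range}(K)$, and we set $d:=\dim V$. Given $\mu$, the outcome vectors $Y(t)\sim N(\mu,I)$ are independent across rounds. Unit noise variance is only a normalization.

### 2.2 Triggering Process

Each super arm $S$ in a finite set $\mathcal I$ has a triggering set $\tilde S\subseteq[m]$. Let $k:=\max_S|\tilde S|$. Playing $S$ triggers a set $S'\subseteq\tilde S$ drawn from a known distribution $D^{trig}(S,Y_{\tilde S})$, which may depend on $Y_{\tilde S}$ in any measurable way. We treat super arms as labels. Equivalently, each is an uninformative virtual arm that is always triggered, as in the cascading example of Demirel and Tekin (2021).

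For $i\in\tilde S$, define
$$\pi_i^S(y):=\mathbb P(i\in S'\mid Y=y),\qquad p_i^S(\mu):=\mathbb E_\mu\pi_i^S(Y),\qquad p^*(\mu):=\min_{S,\,i\in\tilde S}p_i^S(\mu).$$
The rule has **floor $p$** if $\pi_i^S(y)\ge p$ for all $S$, $i\in\tilde S$ and $y$. We write $\ell:=\log(1/p)$.

**Definition 1** (Selection exponent). For $A\subseteq[m]$, let
$$\kappa(A):=\max\left\{\frac{\|v_A\|^2}{\|v_A\|_\infty^2}:\ v\in V,\ v_A\neq0\right\},$$
with $\kappa(A):=1$ if there is no such $v$. The selection exponent is $\kappa:=\max_S\kappa(\tilde S)\in[1,k]$.

### 2.3 Reward

The expected reward of $S$ is a known function $r(S,\mu)$, and an oracle $OPT(\nu)$ returns a maximizer of $r(\cdot,\nu)$. The regret is
$$Reg_\mu(T):=\sum_{t=1}^T\Big(\max_Sr(S,\mu)-r(S(t),\mu)\Big).$$
Its expectation under the prior is the Bayesian regret. Two standard assumptions hold throughout.

**Assumption 1** (Monotonicity). $r(S,\mu)$ is nondecreasing in each $\mu_i$.

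**Assumption 2** (Lipschitz continuity). $|r(S,\mu)-r(S,\nu)|\le B\|\mu_{\tilde S}-\nu_{\tilde S}\|_1$ for all $S,\mu,\nu$.

### 2.4 Observation Model

The feedback in round $t$ is $Q(t):=(S'(t),Y_{S'(t)}(t))$, and a policy acts on past feedback. Remark 2 covers observed rewards. When $S$ is played under mean $\nu$, the feedback has law $P_\nu^S$ with density
$$f_\nu^S(A,y_A)=\int D^{trig}(S,y_{\tilde S})(A)\,\phi(y-\nu)\,dy_{[m]\setminus A}.$$

## 3 ComML-UCB ALGORITHM

ComML-UCB passes optimistic indices to the oracle, as ComGP-UCB does, but centers them at a maximum likelihood estimate that accounts for selection. Its inputs are $T$, $\delta\in(0,1)$, a bound $L\ge1$ on $\|\mu\|_\infty$, and a parameter $\lambda\in(0,1]$.

Let $\mathcal N$ be a net of $V\cap[-L,L]^m$ with radius $\delta/\sqrt{mT}$ in the maximum norm. By the volume bound we may take $|\mathcal N|\le(1+2L\sqrt{mT}/\delta)^d$. Set
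$$\beta:=1+4\log(|\mathcal N|/\delta),\qquad M_i(t):=\#\{s<t:i\in\tilde S(s)\}.$$

**Algorithm 1** (ComML-UCB). For $t=1,\dots,T$:

1. Choose $\hat\mu_t\in\arg\max_{\nu\in\mathcal N}\prod_{s<t}f_\nu^{S(s)}(Q(s))$.
2. For each $i$, set $c_{t,i}=2L\sqrt{\beta/(\lambda\max\{1,M_i(t)\})}$ and $\bar\mu_{t,i}=\min\{L,\hat\mu_{t,i}+c_{t,i}\}$.
3. Play $S(t)=OPT(\bar\mu_t)$ and observe $Q(t)$.

Our results are statistical. Step 1 is not claimed to be computationally efficient.

## 4 REGRET ANALYSIS

### 4.1 Main results

We first show that a floor always permits $\tilde O(\sqrt T)$ regret.

**Theorem 1.** *Suppose the rule has floor $p>0$, and let*
$$\lambda=\frac{p^{\kappa}}{200\,\big(1+\sqrt{2(\kappa-1)\ell}\big)^3}.\tag{1}$$
*For every $\mu\in V\cap[-L,L]^m$, with probability at least $1-2\delta$, ComML-UCB satisfies*
$$Reg_\mu(T)\le12BL\sqrt{mkT\beta/\lambda}.\tag{2}$$

Our lower bounds use a **test instance** with two super arms. The first, $S_0$, triggers nothing and pays $0$. The second, $S_1$, has triggering set $[m]$ and pays the outcome of one designated arm, labeled $1$. Thus $r(S_1,\mu)=\mu_1$, $B=1$ and $\kappa=\kappa([m])$. Smaller triggering sets are covered by passing to a marginal of the prior.

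**Theorem 2.** *Fix any $K$ with $\kappa:=\kappa([m])>1$, and any $\alpha\in(0,\kappa)$. For all sufficiently small $p$, there is a test instance with floor $p$ on which every policy satisfies the following.*

*(a) The Bayesian regret is at least $c_KT$ for all $T\le p^{-\alpha}$, where $c_K>0$ depends only on $K$.*

*(b) For every $T$, there is $\mu\in V\cap[-1,1]^m$ with*
$$\mathbb E\,Reg_\mu(T)\ge\tfrac14\min\big\{T,\sqrt{T/p^{\alpha}}\big\}.$$

For a fixed kernel, the minimax regret over bounded means is therefore $\min\{T,\sqrt{T/p^\kappa}\}$, up to factors $p^{o(1)}$ and $\sqrt{\log T}$. The remaining case $\kappa=1$ is the usual rate. The theorems also determine how long learning takes under the GP prior itself.

**Corollary 1.** *Let $K$ be nonsingular and $m\ge2$. Let $\mathcal R(p,T)$ be the optimal Bayesian regret, maximized over instances with floor $p$ and $B=1$. Set $T=\lfloor p^{-\alpha}\rfloor$ and let $p\to0$. Then $\mathcal R(p,T)/T$ stays bounded away from zero if $0<\alpha<m$, and tends to zero if $\alpha>m$.*

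Each arm is seen about once every $1/p$ plays, or more often. Yet learning can take as long as waiting for $m$ independent triggers of probability $p$ to fire together.

Next we drop the floor and control only $p^*$, the quantity used in earlier work.

**Theorem 3.** *(a) Let $\mu\in V\cap[-L,L]^m$ satisfy $p^*(\mu)\ge1-1/(2000\sqrt k)$. Then ComML-UCB with $\lambda=1/2500$ satisfies (2) with probability at least $1-2\delta$.*

*(b) For every $m\ge2$, there is a test instance such that, for all $\theta\in\mathbb R$,*
$$P^{S_1}_{\theta\mathbf 1}=P^{S_1}_{-\theta\mathbf 1}\qquad\text{and}\qquad p^*(\theta\mathbf 1)\ge1-2|\theta|-5/\sqrt m.$$
*Every policy has expected regret at least $T/(2\sqrt m)$ at one of the means $\pm\mathbf 1/\sqrt m$, although $p^*\ge1-7/\sqrt m$ at both. Under the constant kernel $K=\mathbf 1\mathbf 1^\top/m$, every policy has Bayesian regret $T/\sqrt{2\pi m}$.*

**Remark 1.** Without selection bias, the triggering probability modulated condition
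$$|r(S,\mu)-r(S,\nu)|\le\sum_{i\in\tilde S}p_i^S(\mu)\,|\mu_i-\nu_i|$$
removes the dependence on $p^*$ (Wang and Chen, 2017; Demirel and Tekin, 2021). Here it does not. Multiplying the reward in Theorem 2 by $p$ enforces this condition and leaves Bayesian regret $\Omega(T^{1-1/\alpha})$ at $T=\lfloor p^{-\alpha}\rfloor$. Hence no $\tilde O(\sqrt T)$ bound free of $p$ exists when $\kappa>2$.

**Remark 2.** The lower bounds persist when rewards are observed, by the rare-payoff device of Wang and Chen (2017). Almost surely, neither of our rules triggers all $m$ arms. Given $T$, override the rule with probability $1/(4T)$ and trigger all arms. Pay $4TY_1$ in those rounds and $0$ otherwise. The reward is now a function of the feedback, its mean is unchanged, and no triggering probability decreases. With probability at least $3/4$ no override occurs, so the lower bounds lose at most a factor $3/4$.

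### 4.2 Preliminaries for the Proofs

Let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard inequalities
$$\mathrm{TV}\le H,\qquad \mathrm{TV}(P^{\otimes T},P'^{\otimes T})\le\sqrt{T\chi^2(P\|P')/2}.$$
Data processing gives $H(P_\mu^S,P_\nu^S)\le\|\mu-\nu\|/2$.

We call $\mu$ **$\lambda$-separated** if
$$H^2(P_\mu^S,P_\nu^S)\ge\lambda\min\{1,\|\mu_{\tilde S}-\nu_{\tilde S}\|_\infty^2\}\quad\text{for all }S\in\mathcal I,\ \nu\in V.\tag{3}$$

On the test instance, write $P_\mu:=P_\mu^{S_1}$. Any policy can be simulated from $T$ independent draws from $P_\mu$. Hence, if $\mu_1\ge\Delta>0$ and $\nu_1\le-\Delta$, Le Cam's testing inequality applied in each round gives
$$\mathbb E\,Reg_\mu(T)+\mathbb E\,Reg_\nu(T)\ge\Delta T\big(1-\mathrm{TV}(P_\mu^{\otimes T},P_\nu^{\otimes T})\big).\tag{4}$$

### 4.3 Supplemental Lemmas

Two lemmas limit how much a rule can hide.

**Lemma 1.** *If the rule has floor $p$, every $\mu\in V$ is $\lambda$-separated with $\lambda$ as in (1).*

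**Lemma 2.** *If $p^*(\mu)\ge1-1/(2000\sqrt k)$, then $\mu$ is $(1/2500)$-separated.*

The next lemma shows that selection with floor $p$ can make a standard Gaussian imitate a Gaussian with a distant mean and a prescribed covariance.

**Lemma 3.** *Fix an $n\times n$ matrix $\Sigma\succ0$, $\varepsilon\in(0,1)$ and $\rho,N\ge1$. Let $g_a$ be the Gaussian density with mean $a$ and covariance $\Sigma$. For all sufficiently small $p$ and all $a$ with $\|a\|^2\le2(1-\varepsilon)\ell$, there is a function $F_a:\mathbb R^n\to[p,1/N]$, jointly measurable in $a$ and its argument, such that*
$$E_a(x):=\int e^{\langle x,z\rangle}\big(F_a(z)\phi(z)-p^{1-\varepsilon/2}g_a(z)\big)\,dz$$
*satisfies $|E_a(x)|\le p^N$ and $\|\nabla E_a(x)\|\le p^N$ whenever $\|x\|\le\rho$.*

The last lemma reverses the sum of a Gaussian vector by changing few coordinates.

**Lemma 4.** *For $m\ge2$, there is an exchangeable pair $(Y,Y')$ of $N(0,I_m)$ vectors such that $W:=\sum_iY_i=-\sum_iY_i'$ and, for every $i$,*
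$$\mathbb P(Y_i\ne Y_i'\mid W)\le2|W|/m+3/\sqrt m.$$

### 4.4 Proof of Theorem 1

By Lemma 1, it suffices to prove (2) for every $\lambda$-separated $\mu\in V\cap[-L,L]^m$. We start with the standard Hellinger analysis of maximum likelihood (see van de Geer, 2000).

Choose $\mu^0\in\mathcal N$ with $\|\mu-\mu^0\|\le\delta/\sqrt T$, and write $H_s(\nu,\nu'):=H(P_\nu^{S(s)},P_{\nu'}^{S(s)})$. Under $\mu^0$, for each $\nu\in\mathcal N$, the process
$$\prod_{s<t}\left(\frac{f_\nu^{S(s)}(Q(s))}{f_{\mu^0}^{S(s)}(Q(s))}\right)^{1/2}e^{H_s^2(\mu^0,\nu)/2}$$
is a nonnegative supermartingale, because the square root has conditional mean $1-H_s^2(\mu^0,\nu)/2$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $|\mathcal N|/\delta$. The likelihood ratio at $\nu=\hat\mu_t$ is at least one, so on this event
$$\sum_{s<t}H_s^2(\mu^0,\hat\mu_t)\le2\log(|\mathcal N|/\delta)\quad\text{for all }t\le T.\tag{5}$$

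The laws of $(Y(1),\dots,Y(T))$ under $\mu$ and $\mu^0$ are within total variation $\delta/2$. Thus (5) has probability at least $1-2\delta$ under $\mu$. Assume that it holds.

Since $H_s(\mu,\mu^0)\le\delta/(2\sqrt T)$, the triangle inequality gives $\sum_{s<t}H_s^2(\mu,\hat\mu_t)\le\beta$. By (3),
$$\lambda M_i(t)\min\{1,|\hat\mu_{t,i}-\mu_i|^2\}\le\beta.$$
Also $|\hat\mu_{t,i}-\mu_i|\le2L\min\{1,|\hat\mu_{t,i}-\mu_i|\}$ and $\beta/\lambda\ge1$. It follows that $|\hat\mu_{t,i}-\mu_i|\le c_{t,i}$, and so $\mu_i\le\bar\mu_{t,i}\le\mu_i+2c_{t,i}$. Therefore
$$Reg_\mu(T)\le\sum_{t=1}^T\big(r(S(t),\bar\mu_t)-r(S(t),\mu)\big)\tag{6}$$
$$\le2B\sum_{t=1}^T\sum_{i\in\tilde S(t)}c_{t,i}\ \le\ 12BL\sqrt{\beta/\lambda}\,\sum_{i=1}^m\sqrt{M_i(T+1)}.\tag{7}$$
Here (6) uses Assumption 1 and the oracle. Line (7) uses Assumption 2 and $\sum_{j=0}^{M-1}\max\{1,j\}^{-1/2}\le3\sqrt M$. Since $\sum_iM_i(T+1)\le kT$, Cauchy–Schwarz gives (2). ∎

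### 4.5 Proof of Theorem 2

A single pair of confusable means has prior probability zero. We therefore construct a rule that confuses *every* $\mu$ in a bounded region with its image under an oblique reflection.

**The reflection.** Choose $u\in V$ attaining $\kappa$. Scale it and label the arms so that $u_1=\|u\|_\infty=1$ and $\|u\|^2=\kappa$. Set
$$\zeta_1:=\tfrac12,\qquad\zeta_i:=1-\kappa\quad(i\ge2),\qquad w_i:=u_i/\zeta_i.$$
Then $\langle w,u\rangle=2-1=1$. Hence
$$Jx:=x-2\langle w,x\rangle u$$
satisfies $J^2=I$, $Ju=-u$ and $JV=V$.

**Two invariants for each arm.** Fix $i$, and note that $\|u_{-i}\|^2\ge\kappa-1>0$. Let
$$b_i:=-u_iu_{-i}/\|u_{-i}\|^2,\qquad l_i(x):=x_i+\langle b_i,x_{-i}\rangle.$$
Then $\|b_i\|^2\le1/(\kappa-1)$. Since $l_i(u)=0$, we have $l_i(Jx)=l_i(x)$.

The $i$th coordinate of $u-\zeta_iw$ is zero. Let $\gamma_i\in\mathbb R^{m-1}$ collect its other coordinates. Then $\langle\gamma_i,u_{-i}\rangle=\kappa-\zeta_i>0$, so
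$$\Sigma_i:=\frac{\gamma_i\gamma_i^\top}{\kappa-\zeta_i}+I-\frac{u_{-i}u_{-i}^\top}{\|u_{-i}\|^2}$$
is positive definite and satisfies $\Sigma_iu_{-i}=\gamma_i$. Define a symmetric matrix $G_i$ by
$$x^\top G_ix=\|x\|^2-x_{-i}^\top\Sigma_ix_{-i}.$$
Then $G_iu=\zeta_iw$, and consequently
$$(Jx)^\top G_i(Jx)=x^\top G_ix-4\zeta_i\langle w,x\rangle^2+4\zeta_i\langle w,x\rangle^2=x^\top G_ix.$$

**The rule.** Let $\mathcal U$ be an open ball in $V$ around $u$, small enough that $x_1\ge1/2$ and $(Jx)_1\le-1/2$ on $\mathcal U$. Choose $\rho\ge1$ bounding the norm on $\mathcal U\cup J\mathcal U$. Choose $\varepsilon\in(0,1)$ such that
$$\alpha':=1+(1-\varepsilon)(\kappa-1)>\alpha,$$
and set $y_0:=\sqrt{2(1-\varepsilon)(\kappa-1)\ell}$.

For each $i$, apply Lemma 3 with $\Sigma=\Sigma_i$ and $N=2m$ to obtain $F_a^{(i)}$ and $E_a^{(i)}$. Define
$$\pi_i(y):=\begin{cases}F^{(i)}_{y_ib_i}(y_{-i})&\text{if }|y_i|\le y_0,\\ p&\text{otherwise.}\end{cases}$$
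This is allowed because $\|y_ib_i\|^2\le2(1-\varepsilon)\ell$ in the first case. The rule triggers exactly the set $\{i\}$ with probability $\pi_i(Y)$. With the remaining probability, which is at least $1/2$, it triggers nothing. It has floor $p$.

Under a mean $x$ with $\|x\|\le\rho$, the density of observing arm $i$ with value $y\in\mathbb R$ is
$$f_x(i,y)=\phi(y)\,e^{yx_i-\|x\|^2/2}\int e^{\langle x_{-i},z\rangle}\pi_i(y,z)\phi(z)\,dz,\tag{8}$$
where $z$ denotes the other outcomes. The floor gives
$$f_x(i,y)\ge p\,\phi(y-x_i)\ge p\,\phi(y)\,e^{-\rho|y|-\rho^2/2}.\tag{9}$$

Let $\nu=J\mu$ with $\|\mu\|,\|\nu\|\le\rho$. We split $\chi^2(P_\mu\|P_\nu)$ into three parts. All $o(1)$ terms refer to $p\to0$ and are uniform in $\mu$.

**Central values.** For $|y|\le y_0$, (8) and the Gaussian moment generating function give
$$\frac{f_x(i,y)}{\phi(y)}=p^{1-\varepsilon/2}\,e^{\,y\,l_i(x)-x^\top G_ix/2}+e^{yx_i-\|x\|^2/2}E^{(i)}_{yb_i}(x_{-i}).$$
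The first term is the same at $\mu$ and $\nu$, by the two invariances. The second has gradient of norm at most $p^{2m-o(1)}$ on $\|x\|\le\rho$, because $y_0=O(\sqrt\ell)$. By (9), these values contribute at most $p^{4m-1-o(1)}\|\mu-\nu\|^2$.

**Extreme values.** For $|y|>y_0$ we have $f_x(i,y)=p\,\phi(y-x_i)$. By the mean value theorem and (9), these values contribute at most
$$mp\,e^{\rho^2/2}\|\mu-\nu\|^2\int_{|y|>y_0}(|y|+\rho)^2e^{3\rho|y|}\phi(y)\,dy\ \le\ p^{\alpha'-o(1)}\|\mu-\nu\|^2.$$

**Empty feedback.** The change in its probability is minus the total change on nonempty feedback. Since $P_\nu(\emptyset)\ge1/2$, Cauchy–Schwarz bounds its contribution by the sum of the other two.

As $4m-1>\alpha'>\alpha$, for small $p$ we obtain
$$\chi^2(P_\mu\|P_{J\mu})\le\frac{p^\alpha}{8\rho^2}\|\mu-J\mu\|^2.\tag{10}$$

**Part (a).** For $\mu\in\mathcal U$ and $T\le p^{-\alpha}$, (10) bounds the total variation in (4) by $1/2$. Hence
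$$\mathbb E\,Reg_\mu(T)+\mathbb E\,Reg_{J\mu}(T)\ge T/4.$$
The sets $\mathcal U$ and $J\mathcal U$ are disjoint, and the linear involution $J$ preserves volume on $V$. The prior density on $V$ is bounded below on their union. Integrating over $\mathcal U$ proves (a).

**Part (b).** Take $\mu=\Delta u$ with $\Delta=\min\{1,(Tp^\alpha)^{-1/2}\}$. Then $J\mu=-\mu$ and $\|\mu-J\mu\|\le2\Delta\rho$, so the total variation is again at most $1/2$. By (4), one of $\pm\mu$ has expected regret at least $\Delta T/4$. ∎

**Proof of Corollary 1.** The case $\alpha<m$ is Theorem 2(a). For $\alpha>m$, run ComML-UCB with $\delta=T^{-2}$ and $L=O(\sqrt{\log T})$, chosen so that $\mathbb P(\|\mu\|_\infty>L)\le T^{-2}$. Since $\kappa\le m$, the bound (2) is $o(T)$, and it fails with probability at most $3T^{-2}$. The oracle and Assumption 2 always bound the regret of a round by $2\|\bar\mu_t-\mu\|_1\le2(mL+\|\mu\|_1)$. By Cauchy–Schwarz, the failure event contributes $O(L)$ to the Bayesian regret. ∎

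### 4.6 Proof of Theorem 3

Part (a) follows from Lemma 2 and Section 4.4, which used only separation at the true mean.

For (b), take the pair from Lemma 4. Given the outcome vector $Y$, the rule draws $Y'$ from its conditional law and triggers $\{i:Y_i=Y_i'\}$. The feedback $Q$ is then a symmetric function of $(Y,Y')$.

Under the mean $\theta\mathbf 1$, the law of the pair is its law under mean zero weighted by $e^{\theta W-m\theta^2/2}$. Swapping $Y$ and $Y'$ preserves $Q$ and negates $W$. So for every bounded $h$,
$$\mathbb E_{\theta\mathbf 1}h(Q)=\mathbb E_0\big[e^{\theta W-m\theta^2/2}h(Q)\big]=\mathbb E_0\big[e^{-\theta W-m\theta^2/2}h(Q)\big]=\mathbb E_{-\theta\mathbf 1}h(Q).$$

The weight does not change the conditional law given $W$, and $\mathbb E_{\theta\mathbf 1}|W|\le m|\theta|+\sqrt m$. Lemma 4 now gives the bound on $p^*$.

Any policy has the same law of actions under $\pm\theta\mathbf 1$, so its two expected regrets sum to $|\theta|T$. Setting $\theta=1/\sqrt m$, or averaging over $\theta\sim N(0,1/m)$, gives the two regret statements. ∎

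## 5 EXAMPLES

Consider the triggering set $[m]$.

- Squared-exponential and Matérn kernels on distinct contexts are nonsingular, so $\kappa=m$ for every lengthscale.
- The constant kernel also has $\kappa=m$. Perfect correlation leaves one unknown parameter but does not improve the exponent.
- The linear kernel $K_{ij}=x_ix_j$ with $x_i=i/m$ has $\kappa=(m+1)(2m+1)/(6m)$. For $m=2$, this is $5/4$.

The extra cost requires a trigger to depend both on the arm's own outcome and on other outcomes. If $\pi_i^S$ does not depend on $y_i$, the observed values of arm $i$ are unbiased. If it depends only on $y_i$, then $Y_i\mathbb I\{i\in S'\}/\pi_i^S(Y_i)$ is observable and unbiased, with variance at most $(1+\mu_i^2)/p$.

## 6 CONCLUSION

Knowing the triggering rule does not remove the cost of selection bias. With a floor $p$, the worst-case cost has exact exponent $\kappa$ for every kernel. Without a floor, hiding $O(\sqrt m)$ of the $m$ outcomes on average can prevent learning, and this order is sharp. Theorem 2 fixes the kernel and lets $p\to0$, so the optimal growth in $m$ at a fixed floor is not determined here. Efficient algorithms for structured rules also remain open.

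## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

Restrict all vectors to $\tilde S$. Let $i$ attain $\Delta:=\|\mu-\nu\|_\infty$. By symmetry of $H$, assume $\mu_i-\nu_i=\Delta$. Definition 1 gives $\|\mu_{-i}-\nu_{-i}\|\le\sqrt{\kappa-1}\,\Delta$.

Keep only whether arm $i$ is triggered and, if so, its value. This cannot increase $H$. Under mean $x$, the density of seeing the value $y$ is
$$q_x(y)=\phi(y-x_i)\,h_y(x_{-i}),\qquad h_y(z):=\mathbb E\,\pi_i^S(y,z+Z)\in[p,1],$$
where $Z$ is standard Gaussian.

The vector $g=\nabla\log h_y(z)$ is the mean of $Z$ under the law with density $\pi_i^S(y,z+Z)/h_y(z)\le1/p$ relative to the standard Gaussian. Jensen's inequality under this law gives
$$e^{\|g\|^2}\le p^{-1}\,\mathbb Ee^{\langle g,Z\rangle}=p^{-1}e^{\|g\|^2/2}.$$
Thus $\log h_y$ is $\sqrt{2\ell}$-Lipschitz. With $\tau:=\sqrt{2(\kappa-1)\ell}$, it follows that
$$\log\frac{q_\mu(y)}{q_\nu(y)}\ge\Delta\,(y-\mu_i-\tau).$$

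Integrating over $y=\mu_i+\tau+s$ with $0\le s\le1/(1+\tau)$, we get
$$H^2(P_\mu^S,P_\nu^S)\ge p\int_0^{1/(1+\tau)}\phi(\tau+s)\big(1-e^{-\Delta s/2}\big)^2ds.$$
On this interval, $\phi(\tau+s)\ge p^{\kappa-1}/(e\sqrt{2\pi})$ and $1-e^{-\Delta s/2}\ge s\min\{1,\Delta\}/3$. The claim follows because $27e\sqrt{2\pi}<200$. ∎

### B Proof of Lemma 2

Restrict all vectors to $\tilde S$. Let $v=\nu-\mu$ and $\Delta=\|v\|>0$, and set
$$a_i:=|v_i|/\Delta,\qquad\sigma_i:=\operatorname{sgn}\big(v_i(Y_i-\mu_i)\big),\qquad U:=\sum_ia_i\sigma_i.$$
Define $U^+$ by replacing $\sigma_i$ with $+1$ for every untriggered arm. Then $U^+$ is a function of the feedback. Let $\psi$ clip its argument to $[-3,3]$, and let $g:=\psi(U^+)-\psi(U)\in[0,6]$. Since $\sum_ia_i\le\sqrt k$,
$$\mathbb E_\mu g\le2\sqrt k\,(1-p^*(\mu))\le0.001,\qquad\mathbb E_\mu g^2\le0.006.$$

Let $\Gamma(x)$ be the expectation of $\psi(U)$ under the mean $\mu+xv/\Delta$, and let $U_i:=U-a_i\sigma_i$. The signs are independent, so
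$$\Gamma'(x)=\sum_ia_i\,\phi(xa_i)\,\mathbb E\big[\psi(U_i+a_i)-\psi(U_i-a_i)\big]\ge0.$$
For $0\le x\le1$, we have $|\mathbb E\sigma_j|\le a_j$. Hence $\mathbb EU_i^2\le2$ and $\mathbb P(|U_i|\le2)\ge1/2$. This gives $\Gamma'(x)\ge\phi(1)\sum_ia_i^2>0.24$, so
$$\Gamma(\Delta)-\Gamma(0)\ge0.24\min\{1,\Delta\}.$$

If $\Delta\le1$, the $\chi^2$ divergence between the two Gaussian laws is $e^{\Delta^2}-1\le2\Delta^2$. Cauchy–Schwarz then gives $|\mathbb E_\nu g-\mathbb E_\mu g|\le0.11\Delta$. If $\Delta>1$, then $\mathbb E_\nu g-\mathbb E_\mu g\ge-0.001$. In both cases,
$$\mathbb E_\nu\psi(U^+)-\mathbb E_\mu\psi(U^+)\ge0.13\min\{1,\Delta\}.$$
The range of $\psi$ has length $6$, so $H\ge\mathrm{TV}\ge\min\{1,\Delta\}/50$. Finally, $\Delta\ge\|v\|_\infty$. ∎

### C Proof of Lemma 3

We match moments by a polynomial correction on a bounded set, a device used by Diakonikolas et al. (2017). The degree will be $o(\ell)$, which keeps the correction small, but large enough to make the error smaller than any power of $p$. All estimates are uniform in $a$, and $C$ denotes constants independent of $p$.

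**A bound on polynomials.** Let $D:=\lceil\ell/\sqrt{\log\ell}\rceil$ and $s:=1/\log\ell$. Let $\mathcal P$ be the space of polynomials of degree at most $D$ on $\mathbb R^n$, with norm $\|q\|_*^2:=\mathbb Eq(Z)^2$ for standard Gaussian $Z$. Mehler's formula for the orthonormal Hermite polynomials states that
$$\sum_{j\in\mathbb N^n}s^{|j|}h_j(\xi)^2=(1-s^2)^{-n/2}e^{s\|\xi\|^2/(1+s)}.$$
Since $s^{-D}=p^{-o(1)}$, Cauchy–Schwarz gives
$$|q(\xi)|\le p^{-o(1)}e^{s\|\xi\|^2/2}\|q\|_*\qquad(q\in\mathcal P).\tag{11}$$

**The correction.** Write $z=a+\Sigma^{1/2}\xi$. Choose a constant $\eta>0$ such that $\|z\|^2\le2(1-3\varepsilon/4)\ell$ whenever $\xi$ lies in $\mathcal B:=\{\|\xi\|\le\eta\sqrt\ell\}$. Using (11) and $\mathbb I_{\mathcal B^c}(\xi)\le e^{(\|\xi\|^2-\eta^2\ell)/4}$, we obtain
$$\mathbb E\big[q(Z)^2\mathbb I_{\mathcal B^c}(Z)\big]\le p^{\eta^2/4-o(1)}\|q\|_*^2.\tag{12}$$
Using (11) and $s\|a\|^2=o(\ell)$, we also obtain
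$$\mathbb E\big|q(\Sigma^{-1/2}(Z-a))\big|\le p^{-o(1)}\|q\|_*.$$
Hence the linear functional
$$\Lambda(q):=\mathbb E\big[q(Z)\mathbb I_{\mathcal B^c}(Z)\big]-p^{\varepsilon/2}\,\mathbb E\,q(\Sigma^{-1/2}(Z-a))$$
has norm at most $p^c$ on $\mathcal P$, for some constant $c>0$ and all small $p$.

By (12), $\mathbb E[q^2\mathbb I_{\mathcal B}]\ge\|q\|_*^2/2$ on $\mathcal P$. So there is a unique $\psi\in\mathcal P$ with
$$\mathbb E[q\psi\,\mathbb I_{\mathcal B}]=\Lambda(q)\quad\text{for all }q\in\mathcal P.\tag{13}$$
It depends continuously on $a$ and satisfies $\|\psi\|_*\le2p^c$. By (11), $|\psi|\le1$ on $\mathcal B$ for small $p$. Define
$$F_a(z):=p+p^{1-\varepsilon/2}\,\frac{g_a(z)}{\phi(z)}\,\big(1+\psi(\xi)\big)\,\mathbb I_{\mathcal B}(\xi).$$
Then $F_a\ge p$. Since $g_a/\phi\le Ce^{\|z\|^2/2}$, our choice of $\eta$ gives $F_a\le p+Cp^{\varepsilon/4}\le1/N$.

**The error.** The signed density in $E_a$ is
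$$\omega(z)=p\,\phi(z)+p^{1-\varepsilon/2}g_a(z)\big(\psi\mathbb I_{\mathcal B}-\mathbb I_{\mathcal B^c}\big)(\xi).$$
It satisfies $|\omega|\le\phi+g_a$. By (13), it integrates every polynomial of degree at most $D$ to zero. We may therefore subtract from $e^{\langle x,z\rangle}$ its Taylor polynomial of degree $D-1$, in both $E_a$ and $\nabla E_a$. For $\|x\|\le\rho$, both are then bounded by
$$\frac{\rho^D}{D!}\int(1+\|z\|)\|z\|^De^{\rho\|z\|}(\phi+g_a)\,dz\le e^{C\sqrt\ell}\Big(\frac{C\sqrt\ell}{D}\Big)^D.$$
Here we used Cauchy–Schwarz, $\mathbb E\|Z\|^{2D}\le(n+2D)^D$, $\|a\|\le\sqrt{2\ell}$ and $D\le\ell$. The right side equals $\exp\big(-(\tfrac12-o(1))\,\ell\sqrt{\log\ell}\big)$, which is at most $p^N$ for small $p$. ∎

### D Proof of Lemma 4

We couple the vectors one coordinate at a time, in the manner of Marton (1996). Draw $W\sim N(0,m)$ and condition on it. We generate two standard Gaussian vectors conditioned to have sums $W$ and $-W$.

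When $n$ coordinates of a vector remain and must sum to $na$, its next coordinate has law $N(a,1-1/n)$. Let $d_n$ be the difference between the two values of $a$, so that $d_m=2W/m$.

For $n\ge2$, use the maximal reflection coupling. The two coordinates agree on the common part of their densities, and otherwise are mirror images about the midpoint of their means. They differ with probability at most
$$\frac{|d_n|}{\sqrt{2\pi(1-1/n)}}\le\frac{|d_n|}{\sqrt\pi}.$$

Given the past, their difference $X$ has mean $d_n$. With $G\sim N(|d_n|/2,\,1-1/n)$, the reflection gives
$$\mathbb EX^2=4\,\mathbb E\big[G|G|\big]\le4\int_0^{|d_n|/2}2(x+1)\,dx=d_n^2+4|d_n|,$$
where the inequality follows by differentiating in the mean of $G$. Thus $\operatorname{Var}X\le4|d_n|$.

The update is $d_{n-1}=d_n+(d_n-X)/(n-1)$. So $e_n:=\mathbb E[d_n^2\mid W]^{1/2}$ satisfies
$$e_{n-1}^2\le e_n^2+\frac{4e_n}{(n-1)^2}\le\Big(e_n+\frac2{(n-1)^2}\Big)^2.$$
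It follows that $e_n\le2|W|/m+4/n$. Counting the last coordinate as a disagreement, the expected number of disagreements given $W$ is at most
$$1+\frac1{\sqrt\pi}\sum_{n=2}^me_n\le1+2|W|+3\log m\le2|W|+3\sqrt m.$$

Finally, apply the same uniform random permutation to both vectors. Each coordinate then disagrees with conditional probability at most $2|W|/m+3/\sqrt m$. The construction is unchanged by swapping the vectors and negating $W$, so the pair is exchangeable. ∎
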